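# Flow Rerouting Is NP-Hard on Ladders: Topology Dichotomies for a Fixed Number of Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the topology of a network governs the complexity of moving a fixed number $k$ of unsplittable flows from old to new paths without congestion. Our main result is that deciding whether an update schedule exists is NP-complete for *four* flows on *ladders*, the grids with two rows. Among minor-closed classes of undirected topologies, ladders are the only obstruction: if such a class misses one ladder, then shortest schedules can be computed in linear time for every fixed $k$. This classifies all minor-closed classes for every $k\ge4$.

We also answer the question of Amiri, Dudycz, Parham, Schmid and Wiederrecht about planar networks: the problem is NP-complete for *two* flows on planar graphs of bounded pathwidth.

Both reductions use flows whose old and new paths together contain directed cycles. Without such flows the boundary moves. For $k\ge3$ acyclic flow pairs and any class of digraphs closed under topological minors, shortest schedules can be computed in polynomial time if the class has bounded directed treewidth, and feasibility is NP-complete otherwise.

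## 1 Introduction

The controller of a software-defined network changes a route by replacing forwarding rules at individual switches. The switches apply these commands after unpredictable delays. The controller therefore works in *rounds*, and each round must be safe in whatever order its commands take effect: every flow has to reach its destination, and no link may be overloaded. Does a safe schedule exist, and how few rounds suffice?

Existence is NP-hard for two flows in general networks, but can be decided in linear time for any fixed number of flows in a DAG [2]. Amiri, Dudycz, Parham, Schmid and Wiederrecht [1] considered *acyclic pairs*, where the old and new path of each single flow form a DAG. They computed shortest schedules for two such flows and proved hardness for six. Ceylan, Chatterjee, Schmid and Svoboda [4] lowered six to three, and gave an algorithm parameterized by the number of flows and the treewidth (see Section 7).

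Since real networks tend to be sparse, the authors of [1] asked which structural properties of a network help, and singled out planar graphs as an open case. This paper answers that question. Sparsity turns out to help very little: four flows are already hard on ladders, which are outerplanar, have maximum degree three and have pathwidth two.

### 1.1 A Simple Example

Consider one flow with old path $(s,u,v,x,t)$ and new path $(s,v,u,y,t)$. Suppose that the new rule at $y$ has been installed. Updating $v$ now would trap the flow between $u$ and $v$. The following order is safe.

| Vertex just updated | Route of the flow |
|---|---|
| none | $s,u,v,x,t$ |
| $u$ | $s,u,y,t$ |
| $s$ | $s,v,x,t$ |
| $v$ | $s,v,u,y,t$ |

Every rule changes once, and yet the flow leaves the link $(x,t)$, returns to it, and leaves it again. By repeating the pattern on $u$ and $v$, we can make a flow alternate between two tracks any prescribed number of times.

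Other flows feel these alternations through the capacities, arbitrarily far downstream. A cut of only two links can thus carry a long message, written in time. This is what defeats dynamic programming over small separators.

### 1.2 Our Contributions

**Arbitrary pairs.** We prove that feasibility is NP-complete for four flows, with demands $1,2,4,4$, on ladders (Theorem 12). Conversely, for fixed $k$, shortest schedules can be found in linear time on networks that exclude a fixed ladder as a minor (Theorem 11). For every $k\ge4$, this determines the complexity on every minor-closed class (Theorem 18).

**Planar networks.** Feasibility is NP-complete for two unit flows on planar graphs of bounded pathwidth (Theorem 16). It is also NP-complete for three acyclic unit pairs on planar graphs of maximum degree three (Theorem 17). Unless P = NP, both numbers are best possible: one flow can always be rerouted [2], and two acyclic pairs are handled in [1].

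**Acyclic pairs and short schedules.** For $k\ge3$ acyclic pairs, on classes of digraphs closed under topological minors, the boundary is bounded directed treewidth (Theorem 19). For fixed $k$ and bounded directed treewidth, we can also find an $\ell$-round schedule for arbitrary pairs, if one exists, in time $2^{O(\ell)}n$ (Theorem 8). Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $o(\ell)$, even for four flows on ladders.

### 1.3 Paper Organization

Section 2 fixes the model, and Section 3 gives the algorithms. Sections 4 and 5 prove hardness on ladders and on planar networks. Section 6 derives the dichotomies. Section 7 discusses related work, and Section 8 lists what remains open.

## 2 The Formal Model

We use the model of [1, 2]. Our algorithms allow each flow its own endpoints. In our hardness proofs all flows share one source $s$ and one terminal $t$, as in [1].

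**Definition 1 (Update Flow Network).** A *flow pair* $P$ consists of a demand $d_P$ and two directed paths from a source $s_P$ to a terminal $t_P\ne s_P$, called *old* and *new*. An *update flow network* consists of $k$ pairs and capacities $c(e)$ on the edges of the union $G=(V,E)$ of their $2k$ paths. The old paths together respect the capacities, and so do the new paths. We write $n=|V|$.

**Definition 2 (Rules and States).** The *old rule* of a vertex $v$ for $P$ is the edge leaving $v$ on the old path. It is *void* if there is no such edge. The *new rule* is defined likewise. The *update* $(v,P)$ replaces the old rule by the new one. A *state* is a set of updates that have been performed.

If following the current rules from $s_P$ leads to $t_P$, the resulting path is the *transient flow* of $P$. A state is *valid* if every pair has a transient flow and these flows together respect the capacities.

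**Definition 3 (Schedule).** An ordered partition $(\mathfrak r_1,\dots,\mathfrak r_\ell)$ of all updates into *rounds* is a *schedule* if every round is *consistent*, that is, if the state $\mathfrak r_1\cup\dots\cup\mathfrak r_{i-1}\cup U$ is valid for all $i$ and all $U\subseteq\mathfrak r_i$. Rounds may be empty. An instance is *feasible* if it has a schedule. A schedule is *shortest* if $\ell$ is minimum.

**Serial schedules and forks.** Ordering each round arbitrarily turns a schedule into a *serial* one, with one update per round.

A *fork* of $P$ is a vertex with two different non-void rules. In a valid state, the transient flow depends only on which forks have been updated.

When we construct schedules in our reductions, the first round updates the vertices that lie only on the new path of their pair, and the last round updates those that lie only on the old path. Neither round affects a transient flow. Updates that change no rule can go anywhere. So we only need to schedule the forks.

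**Blocks.** A pair is *acyclic* if the union of its two paths has no directed cycle. The common vertices then appear in the same order on both paths. If the subpaths between two consecutive common vertices differ, they are the *old side* and the *new side* of a *block* [2]. A block is *updated* when its first vertex is. The transient flow takes the new side of each updated block and the old side of every other block.

**Topologies.** An instance is *on* a digraph if $G$ is a subgraph of it. It is *on* an undirected graph if the underlying graph of $G$ is a subgraph of it, so links may be used in both directions. Treewidth, pathwidth and minors refer to the underlying graph, whose maximum degree is at most $4k$.

A *ladder* is a grid with two rows, the *rails*, whose vertical edges are the *rungs*. A class of digraphs is *closed under topological minors* if it is closed under taking subgraphs and undoing subdivisions of edges. In running times, arithmetic on demands and capacities has unit cost.

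## 3 Fast Scheduling Algorithms

### 3.1 Bounded Directed Treewidth

We first give a certificate for the consistency of a round. Call an edge *live* for $P$ if it is the rule of its tail before or after the round. Call a vertex other than $t_P$ *broken* for $P$ if its rule is void before or after the round.

**Lemma 4.** *A round is consistent if and only if there are sets $Z_P\subseteq V$, one for each pair, with the following properties.*

1. *$Z_P$ contains $s_P$ and no vertex that is broken for $P$.*
2. *The live edges of $P$ with tail in $Z_P$ have their heads in $Z_P$ and form no directed cycle.*
3. *For every edge $e$, the pairs $P$ for which $e$ is live and has its tail in $Z_P$ have total demand at most $c(e)$.*

*Proof.* Given such sets, in every state of the round the rules of $P$ lead from $s_P$ through $Z_P$, without repetition or dead end. So they lead to $t_P$, and (3) bounds the loads.

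Conversely, suppose that the round is consistent, and let $Z_P$ be the set reachable from $s_P$ along live edges. A path of live edges from $s_P$, together with an available rule at its last vertex, prescribes only one rule per vertex. It is therefore followed in some state of the round. This excludes reachable broken vertices and reachable cycles. It also shows that each pair counted in (3) can be sent over $e$. The updates of different pairs can be chosen independently, so all these pairs can be sent over $e$ at once. ∎

The reachable sets are easy to compute. Hence feasibility and the existence of an $\ell$-round schedule are both in NP.

For acyclic pairs there is a simpler description, which restates the block structure found in [1, 2].

**Lemma 5.** *Let all pairs be acyclic, and let $\tau$ map the blocks to $\{1,\dots,\ell\}$. There is an $\ell$-round schedule that updates each block $b$ in round $\tau(b)$ if and only if the following hold.*

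1. *If the new side of $b$ has an inner vertex, then $\tau(b)>1$. If the old side has one, then $\tau(b)<\ell$.*
2. *For every edge $e$ and round $r$, the capacity $c(e)$ is at least the total demand of the pairs that have $e$ on both paths, or on the old side of a block with $\tau(b)\ge r$, or on the new side of a block with $\tau(b)\le r$.*

*Proof.* The inner vertices of the new side must be updated in an earlier round than the block, and those of the old side in a later round. Otherwise some state has a dead end. This gives (1). All pairs counted in (2) use $e$ together in some state of round $r$, which gives (2).

Conversely, update the inner vertices of new sides in round $1$ and those of old sides in round $\ell$. Transient flows then always exist, and (2) bounds their loads. ∎

**Lemma 6.** *Fix $k$ and $w$. If $G$ has treewidth at most $w$, then an $\ell$-round schedule can be found, or shown not to exist, in time $2^{O(\ell)}n$. If all pairs are acyclic, time $O(\ell^{O(1)}n)$ suffices.*

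*Proof.* Compute a tree decomposition of width at most $w$ with $O(n)$ bags in linear time [3]. A *record* for a bag specifies:

- the round of each update at a vertex of the bag;
- for each round and each pair $P$, the intersection of $Z_P$ with the bag;
- for each round and each pair, a linear order of the bag.

There are $2^{O(\ell)}$ records per bag. Apart from acyclicity, each condition of Lemma 4 concerns one vertex or the two ends of one edge. A record is *admissible* if these conditions hold inside the bag, and if every live edge inside the bag with tail in $Z_P$ points forward in the corresponding order.

A schedule yields admissible records that agree on the intersections of adjacent bags: restrict a topological order to each bag. Conversely, such records define rounds and sets $Z_P$ on all of $V$. Their orders also combine into linear orders of $V$. To see this, process the bags from the root down. The previously seen vertices of a bag all lie in its parent, where the orders agree, so its remaining vertices can be inserted consistently. Thus Lemma 4 holds in every round. Standard dynamic programming finds agreeing admissible records in time $2^{O(\ell)}n$.

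For acyclic pairs, a record only specifies $\tau$ on the at most $2k(w+1)$ blocks that meet the bag. Blocks are connected, so the bags meeting a block form a subtree. Each condition of Lemma 5 concerns one block or the blocks through one edge. The same dynamic program applies. ∎

Directed treewidth [11] can be much smaller than treewidth. For example, it is zero on DAGs. For a union of few paths, however, one is bounded in terms of the other.

**Lemma 7.** *An instance with $k$ pairs on a digraph of directed treewidth at most $w$ has treewidth $O(k(w+1))$.*

*Proof.* As a subgraph, $G$ has directed treewidth at most $w$, and so it has no haven of order $w+2$ [11]. Hence for every $W\subseteq V$ there is a set $S$ of at most $w+1$ vertices such that no strong component of $G-S$ contains more than half of $W$. Otherwise the majority components would form such a haven.

Order these components topologically. Split them into three consecutive, possibly empty groups, each containing at most half of $W$. For the middle group take the first component at which the running count exceeds one half, if there is one.

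Each of the $2k$ paths falls into at most $w+2$ subpaths in $G-S$, and each subpath changes group at most twice. So at most $4k(w+2)$ edges join different groups. Add their tails to $S$. Now every connected component of the underlying graph of $G-S$ contains at most half of $W$. A graph in which every vertex set has such a separator of size at most $a$ has treewidth $O(a)$ [5, Section 7.6]. ∎

**Theorem 8.** *Fix $k$ and $w$, and consider instances with $k$ pairs on digraphs of directed treewidth at most $w$. An $\ell$-round schedule can be found, or shown not to exist, in time $2^{O(\ell)}n$. If all pairs are acyclic, a shortest schedule can be found, or infeasibility detected, in polynomial time.*

*Proof.* Combine Lemmas 6 and 7. For the second statement, try all $\ell\le kn$. ∎

### 3.2 Excluding a Ladder

Call a vertex coloring of an undirected graph *good* if every connected subgraph without a cutvertex has a vertex whose color is unique in that subgraph. Huynh, Joret, Micek, Seweryn and Wollan [9, Theorem 1] proved that the graphs excluding a fixed ladder as a minor have good colorings with a bounded number of colors. Good colorings restrict to subgraphs.

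Since the word "block" is taken, we call the maximal connected subgraphs without a cutvertex the *pieces* of a graph.

**Lemma 9.** *For all $d,a,\Delta$ there is a number $g(d,a,\Delta)$ with the following property. Let $H$ have maximum degree at most $\Delta$ and a good $d$-coloring, and let $A\subseteq V(H)$ with $|A|\le a$. Then there is a set $S\supseteq A$ of at most $g(d,a,\Delta)$ vertices such that every component of $H-S$ has at most two neighbors in $S$.*

*Proof.* We use induction on $d$. For $d=0$ the graph is empty.

Let $T$ be the forest whose nodes are the vertices and the pieces of $H$, with each piece adjacent to its vertices. We use two standard facts.

- A vertex that is an inner node of the $T$-path between vertices $y$ and $y'$ lies on every $y$–$y'$ path of $H$.
- A path of $H$ with both ends in one piece stays in that piece.

For a vertex set $W$, let $T_W$ be the union of the $T$-paths between vertices of $W$, including the trivial paths. A *branch node* is a node of degree at least three. The forest $T_A$ has at most $a$ leaves. So it has at most $a$ branch nodes, of total degree at most $3a$. Let $A'$ consist of $A$, the branch vertices of $T_A$, and the $T_A$-neighbors of its branch pieces. Then $|A'|\le4a$.

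In each branch piece $B$ choose a uniquely colored vertex $v_B$. Apply induction to $B-v_B$ and the set of its vertices that lie in $A'$ or are adjacent to $v_B$. Call the resulting set $S_B$, and put
$$S=A'\cup\bigcup_B\,(S_B\cup\{v_B\}).$$
This set has size at most $4a+a\,(1+g(d-1,4a+\Delta,\Delta))$.

A vertex shared by two branch pieces lies in $A'$, so $S\cap V(B)=S_B\cup\{v_B\}$. Hence every component of $B-S$ has at most two neighbors in $B$. Moreover, $T_S$ arises from $T_A$ by attaching leaves to branch pieces. So it has the same branch nodes, and all $T_S$-neighbors of a branch piece lie in $S$.

Suppose that a component $K$ of $H-S$ has three neighbors $y_1,y_2,y_3\in S$. Any two of them are joined through $K$. By the first fact, no vertex of $S$ is an inner node of a $T$-path between two of them.

Their median in $T$ is therefore a branch node of $T_S$ that is not in $S$. So it is a branch piece $B$. The neighbor of $B$ in the direction of $y_i$ lies in $S$, so it is $y_i$ itself. Thus $y_1,y_2,y_3\in V(B)$.

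Take a tree with leaves $y_1,y_2,y_3$ and all other vertices in $K$. By the second fact it lies in $B$. This gives a component of $B-S$ with three neighbors in $B$, a contradiction. ∎

The next induction needs more general instances. A *rule system* on $H$ has at most $k$ flows, each with a demand, a source and a different terminal. Each flow has an arbitrary old and new rule at every vertex, and the rules need not form paths. Each direction of an edge has a capacity. Valid states and schedules are defined as before.

**Lemma 10.** *Fix $k$ and $\Delta$. For every $d$ there is a number $f(d)$ such that every feasible rule system on a graph $H$ with maximum degree at most $\Delta$ and a good $d$-coloring has a schedule with at most $f(d)$ rounds.*

*Proof.* We use induction on $d$, with $f(0)=1$.

*Reduction to one piece.* All paths between the endpoints of a flow traverse the same pieces, and they enter and leave each piece $B$ at the same vertices $x$ and $y$. Give $B$ a flow from $x$ to $y$ with the original rules on $V(B)\setminus\{y\}$, where rules pointing out of $B$ become void.

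Each update is assigned to at most one piece, and unassigned updates are irrelevant. Each edge lies in one piece. A state is valid exactly when it is valid in every piece. So the system on each piece is feasible, and schedules for the pieces can run simultaneously. We may therefore assume that $H$ is a single piece.

*Stages.* Let $v$ be a uniquely colored vertex of $H$. Apply Lemma 9 to the set consisting of $v$, its neighbors, and all sources and terminals. We obtain a set $S$ of size at most $g=g(d,\Delta+1+2k,\Delta)$.

Take a serial schedule. Its at most $kg$ updates at vertices of $S$ divide the others into at most $kg+1$ *stages*. We compress each stage separately.

During a stage the rules on $S$ are fixed. If a transient flow enters a component $K$ of $H-S$ from $x\in S$, it must leave $K$ at the only other neighbor $y$ of $K$. So throughout the stage, each flow visits the same sequence of vertices of $S$ and leaves them by the same edges.

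*Compressing a stage.* The flows passing through $K$ form a rule system on the subgraph induced by $K$ and its neighbors. A flow passing from $x$ to $y$ gets source $x$ and terminal $y$, and keeps its current rule at $x$. Its old and new rules in $K$ are those in force at the beginning and at the end of the stage. The stage shows that this system is feasible.

Since $S$ contains $v$ and its neighbors, this subgraph avoids $v$ and has a good $(d-1)$-coloring. By induction, $f(d-1)$ rounds suffice for it.

Run these schedules simultaneously for all $K$, performing only the updates that belong to the stage. Updates in $K$ for flows that do not pass through $K$ go into the first of these rounds. Different subsystems use different edges, and the loads on edges inside $S$ do not change. So all states are valid.

We may thus take $f(d)=kg+(kg+1)f(d-1)$. ∎

For a fixed excluded ladder, let $d$ be the bound from [9], and let $f(d)$ be given by Lemma 10 with $\Delta=4k$.

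**Algorithm 1. Shortest Schedule with an Excluded Ladder**

1. For $\ell=1,\dots,f(d)$, run the dynamic program of Lemma 6, and return the first schedule found.
2. If none is found, report that the instance is infeasible.

**Theorem 11.** *Fix $k$ and a ladder $L$. For instances with $k$ arbitrary pairs on graphs without an $L$-minor, a shortest schedule can be found, or infeasibility detected, in linear time.*

*Proof.* Algorithm 1 is correct by Lemma 10. Graphs excluding a fixed planar minor have bounded treewidth [19], and $f(d)$ is a constant. So Lemma 6 gives linear time. ∎

## 4 NP-hardness on Ladders

**Theorem 12.** *Feasibility is NP-complete for four flow pairs with demands $1,2,4,4$ on ladders. Unless ETH fails, no algorithm decides in time $2^{o(\ell)}n^{O(1)}$ whether such an instance has an $\ell$-round schedule.*

We reduce from Vertex Cover [7]. Two pairs, $X$ and $Y$, can each change rails a limited number of times. The way their changes interleave encodes a vertex cover, and it is visible along the whole ladder. The other two pairs, $P_0$ and $P_1$, check the edges of the input graph, each edge in its own stretch of the ladder.

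### 4.1 Clocks

A *clock of size $m\ge1$* consists of the paths
$$\text{old: } p,u_1,v_1,u_2,v_2,\dots,u_m,v_m,q,\qquad \text{new: } p,v_1,u_1,v_2,u_2,\dots,v_m,u_m,q.$$
Edges may be subdivided, provided that the paths get no further common vertices. The subpath from $v_m$ to $q$ is the *old track*, and the subpath from $u_m$ to $q$ is the *new track*. The clock has *value* $0$ or $1$ according to whether its transient flow uses the old or the new track.

**Lemma 13.** *In a serial schedule, the value of a clock of size $m$ changes at most $2m+1$ times. If its forks are updated in the order $u_m,\dots,u_1,p,v_1,\dots,v_m$, then a transient flow always exists, and each of these updates changes the value.*

*Proof.* The first statement holds because there are $2m+1$ forks.

For the second, consider the two *lanes* $u_1,v_2,u_3,\dots$ and $v_1,u_2,v_3,\dots$. One continues into the old track and the other into the new track. The flow stays in its lane at an updated $u_i$ and at a non-updated $v_i$. At a non-updated $u_i$ or an updated $v_i$ it switches lanes.

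Just before $u_j$ is updated, the flow follows the old path to $u_j$, switches lanes there, and never switches again. The update removes this last switch. When $p$ is updated, no vertex causes a switch, and the update changes the lane that the flow enters. Just before $v_j$ is updated, the flow follows the new path to $v_j$ and stays in its lane from there on. The update adds one switch, at $v_j$. In each case the flow reaches $q$ on the other track. ∎

### 4.2 Encoding a Vertex Cover in Time

A *history* is a sequence of points $(x,y)\in\{0,1\}^2$ from $(0,0)$ to $(1,1)$, in which consecutive points differ in at most one coordinate.

A *word* is a sequence of letters, each *weak* or *strong*. A point *satisfies* the $j$-th letter of a word if $y\equiv j\pmod 2$ and, in case the letter is strong, also $x=y$. A history *reads* a word if it has a subsequence whose points satisfy the letters in order.

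Take a Vertex Cover instance with vertices $1,\dots,\nu$ and budget $\kappa\le\nu$. We create the following words.

- The *frame word* has length $4\nu+3$. Its letters at positions $4,8,\dots,4\nu$ are weak, and all others are strong.
- For each edge $\{u,v\}$ with $u<v$, an *edge word* has length $4\nu+1$. Its letters at positions $4u$ and $4v-2$ are strong, and all others are weak.

Put $m_X=\nu+\kappa+1$ and $m_Y=2\nu+1$. A history is *affordable* if $x$ changes at most $2m_X+1$ times and $y$ changes at most $2m_Y+1=4\nu+3$ times.

**Lemma 14.** *There is a vertex cover of size at most $\kappa$ if and only if some affordable history reads all the words. In that case, the history can be chosen to attain both bounds exactly.*

*Proof.* Let *phase $i$* be the part of a history after exactly $i$ changes of $y$. Call a phase *marked* if it contains a point with $x=y$.

Suppose that an affordable history reads all the words. The frame word forces $y$ to change $4\nu+3$ times, and its $j$-th letter is read in phase $j$. So all phases are marked, except possibly $4,8,\dots,4\nu$. Let $C$ be the set of vertices $v$ for which phase $4v$ is marked.

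There are $\nu+1+|C|$ marked even phases other than phase $0$. Each lies between two marked odd phases, so it forces $x$ from $1$ to $0$ and back. One more change is needed to mark phase $1$. Hence $2(\nu+1+|C|)+1\le2m_X+1$, that is, $|C|\le\kappa$.

Now consider the word of an edge $\{u,v\}$ with $u<v$, and let its $j$-th letter be read in phase $j+\delta_j$. The shifts $\delta_j$ are even and nondecreasing, with $\delta_1\ge0$ and $\delta_{4\nu+1}\le2$. If $\delta_{4u}=0$, then phase $4u$ is marked. Otherwise $\delta_{4v-2}=2$, and phase $4v$ is marked. So $C$ is a vertex cover.

Conversely, let $C$ be a vertex cover, enlarged to size exactly $\kappa$. For $i=1,\dots,4\nu+3$, first change $y$. Then make $x$ equal to $y$, unless $i=4v$ for some $v\notin C$. This history attains both bounds and reads the frame word. It reads the word of an edge $\{u,v\}$ with all shifts $0$ if $u\in C$, and with all shifts $2$ if $v\in C$. ∎

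### 4.3 The Network

Number the rungs $0,1,2,\dots$ from left to right. The source $s$ and the terminal $t$ are the top ends of the first and last rung. A *cell* consists of the two rail edges between consecutive rungs, both directed to the right. We specify an $s$–$t$ path by choosing a rail in every cell. The path uses rungs where it has to change rails.

1. **Clocks.** The pair $X$ has demand $1$. Its two paths use opposite rails in every cell, and they exchange rails at rungs $1,\dots,m_X$. After rung $m_X$, the old path is on top. This is a clock of size $m_X$. The pair $Y$ has demand $2$ and is defined in the same way with $m_Y\ge m_X$. To the right of rung $m_Y$, a clock with value $0$ uses the top rail, and a clock with value $1$ uses the bottom rail.

2. **Word gadgets.** Each word, say of length $L$, gets its own stretch of $6L+4$ cells to the right of rung $m_Y$. Number these cells $0,\dots,6L+3$. The stretch contains blocks $b_0,\dots,b_{3L}$. Block $b_i$ spans cells $2i,2i+1,2i+2$ and belongs to the pair $P_{i\bmod2}$.

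3. **Reading flows.** The pairs $P_0$ and $P_1$ have demand $4$. Their paths run on the top rail, with two exceptions. The old path of $P_0$ takes the bottom rail in the blocks of $P_0$, and the new path of $P_1$ takes the bottom rail in the blocks of $P_1$. Spans belonging to the same pair are separated by at least one cell, so they do form distinct blocks.

4. **Order and test edges.** For $1\le i\le3L$, cell $2i$ lies in both $b_{i-1}$ and $b_i$. Its *order edge* lies on the old side of $b_{i-1}$ and the new side of $b_i$. Its *test edge* lies on the new side of $b_{i-1}$ and the old side of $b_i$. The test edge is the top edge for odd $i$ and the bottom edge for even $i$.

5. **Capacities.** Every order edge has capacity $7$. For $1\le j\le L$, the test edge with $i=3j$ has capacity $9$ if the $j$-th letter is weak, and capacity $8$ if it is strong. All other edges have capacity $11$, the total demand.

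Write $(x,y)$ for the values of the clocks $X$ and $Y$.

**Lemma 15.** *A state in which all four pairs have transient flows is valid if and only if the following hold for every word.*

1. *The updated blocks form a prefix of $b_0,\dots,b_{3L}$.*
2. *If $b_{3j-1}$ is updated and $b_{3j}$ is not, then $(x,y)$ satisfies the $j$-th letter.*

*Proof.* An edge that does not carry both $P_0$ and $P_1$ has load at most $7$ and is not overloaded.

The order edge of cell $2i$ carries both exactly when $b_i$ is updated and $b_{i-1}$ is not. It is then overloaded. This gives (1).

The test edge with $i=3j$ carries both exactly in the situation of (2). If its capacity is $9$, then $Y$ must be on the other rail, while $X$ is unrestricted. If its capacity is $8$, then both clocks must be on the other rail. The other rail is the bottom one for odd $j$ and the top one for even $j$, so it corresponds to the value $j\bmod2$. ∎

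In particular, the initial and final states are valid, so we have defined an update flow network. Its size is polynomial in $\nu$.

*Proof of Theorem 12.* Suppose that the instance is feasible, and take a serial schedule. By Lemma 13, the clock values form an affordable history. By Lemma 15, the blocks of each word are updated in order, and right after the update of $b_{3j-1}$ the clock values satisfy the $j$-th letter. So the history reads all the words, and Lemma 14 gives a vertex cover of size at most $\kappa$.

Conversely, suppose that such a cover exists. Take a history from Lemma 14 that attains both bounds and changes a coordinate in every step. Fix the points at which it reads each word.

First update $b_0$ for every word. Then carry out the steps of the history, each in its own round, using the order of Lemma 13 for each clock. After each step, spend three more rounds. In these rounds, every word that reads a letter at the current point, say its $j$-th, updates $b_{3j-2}$, $b_{3j-1}$ and $b_{3j}$, one per round.

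The clocks stand still during these three rounds, and the conditions of Lemma 15 are separate for different words. So all rounds are consistent. The history has at most $8\nu+6$ steps, so the schedule has $O(\nu)$ rounds.

This proves NP-completeness. Moreover, the instance has a schedule with $O(\nu)$ rounds if it has one at all. An algorithm with running time $2^{o(\ell)}n^{O(1)}$ would therefore solve Vertex Cover in time $2^{o(\nu)}$, contradicting ETH [10]. ∎

## 5 NP-hardness on Planar Networks

On larger planar graphs, fewer flows suffice.

### 5.1 Two Flows

**Theorem 16.** *There is a constant $w$ such that feasibility is NP-complete for two flow pairs of demand $1$ on planar graphs of pathwidth at most $w$.*

We reuse the words of Section 4.2. There is a red pair and a blue pair. Each is a series of gadgets, joined by edges that lie on both its old and its new path. To *tie* a blue subpath to a red subpath means to let them share one edge of capacity $1$. Different ties use different edges, and all other edges have capacity $2$.

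1. **Red pair.** It consists of a clock $X$ of size $m_X$, a clock $Y$ of size $m_Y$, and blocks $b_1,\dots,b_{2L}$ for each word of length $L$.

2. **Order gadgets.** For any two consecutive blocks $b,b'$ of a word there is a blue block. Its new side is tied to the old side of $b$, and its old side is tied to the new side of $b'$.

3. **Test gadgets.** For the $j$-th letter of a word, put $b=b_{2j-1}$, $b'=b_{2j}$ and $\alpha=j\bmod2$. There is a blue *$\alpha$-test* of $Y$ and, if the letter is strong, also one of $X$. A test is a clock of size one, with old path $puvq$ and new path $pvuq$. Updating $u,p,v$ in turn *advances* it through its four possible routes
$$puvq,\qquad puq,\qquad pvq,\qquad pvuq.$$
Its subdivided edges are tied as follows.

| Tied to | new side of $b$ | old side of $b'$ | tested clock |
|---|---|---|---|
| $1$-test | $uv$ | $pv$ | $uq$, to the old track |
| $0$-test | $pu$ | $vu$ | $vq$, to the new track |

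Each tie joins an edge that is only old for one pair to an edge that is only new for the other. So the initial and final states are valid.

*Proof of Theorem 16.* *From a schedule to a cover.* Take a serial schedule. For consecutive red blocks $b,b'$ of a word, no state has $b'$ updated and $b$ not updated. Red would then occupy both sides of their order gadget. So the blocks of each word are updated in order.

Consider the state right after the update of $b_{2j-1}$. Red occupies the ties in the first two columns of the table. This leaves only the route $puq$ for a $1$-test and only $pvq$ for a $0$-test. These routes use the tie to the clock, so the tested clock has value $\alpha$. The clock values therefore form an affordable history that reads all the words, and Lemma 14 gives the cover.

*From a cover to a schedule.* Take a history as in the proof of Theorem 12. We describe a serial schedule. First advance every $0$-test to $puq$. Now no test uses its tie to a clock. Follow the history, and whenever a word reads its $j$-th letter, do the following.

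1. If $j>1$, update the order gadget between $b_{2j-2}$ and $b_{2j-1}$.
2. Advance the tests of this letter. They now use only their ties to the clocks, which are free because the letter is satisfied.
3. Update $b_{2j-1}$, then the order gadget between $b_{2j-1}$ and $b_{2j}$, and then $b_{2j}$.
4. Advance the tests again. They now use only their ties to the vacated old side of $b_{2j}$.

No tie to a clock is used by blue while a clock changes its value. At the end both clocks have value $1$, and we advance every $1$-test to its last route. All states are valid.

*The embedding.* Draw $X$, $Y$ and the row of red blocks from left to right in three horizontal bands. Connect the bands by two paths that run back between them. Draw the clocks as in Section 4.3, with their forks at the far left and their tracks extending over the full width. This drawing of the red pair has no crossings.

Cut it into vertical slabs, between consecutive rungs and through the middle of every red block. The blue pair runs through the slabs from left to right, from the red source to the red terminal. The at most three blue gadgets that refer to consecutive blocks $b,b'$ go into the slab that meets both blocks. That slab also meets all four tracks.

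Within a slab, first draw the blue part without crossings of its own. For the ties, choose disjoint short arcs on the blue edges and on the red edges. Any two equally long lists of disjoint oriented polygonal arcs inside a rectangle are mapped to each other by a piecewise linear homeomorphism fixing the boundary. Apply such a map to the blue drawing. Then perturb it so that, apart from the ties, red and blue meet only in finitely many crossings.

Put vertices at the crossings, at the ends of ties and on the slab boundaries, and subdivide any parallel edges. For each pair these vertices are mere subdivisions, because rules belong to individual pairs. The resulting network is planar.

There are only finitely many kinds of slabs, so we can fix one drawing for each kind. The construction then takes polynomial time, and the vertex sets of the slabs form a path decomposition of bounded width. ∎

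### 5.2 Three Acyclic Pairs

The *cylindrical grid* of order $h$ has vertices $(i,j)$ for rows $1\le i\le h$ and columns $1\le j\le2h$. Each row is a directed cycle running to the right. Odd columns are directed down, towards larger $i$, and even columns are directed up.

The *cylindrical wall* $W_h$ is obtained by replacing each vertex of degree four with an edge. The tail of this edge receives the incoming edges, and its head emits the outgoing edges [12]. The wall is planar and has maximum degree three.

**Theorem 17.** *For three acyclic pairs of demand $1$ on cylindrical walls, it is NP-hard to distinguish instances with a $17$-round schedule from infeasible instances.*

We reduce from $2$-colorability of $3$-uniform hypergraphs [13]. Introduce a numerical variable for each vertex, and one further variable $z$. For each hyperedge $\{a,b,c\}$, add two variables $y,y'$ and the constraints
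$$\min(a,b)<y,\qquad \min(y,c)<z,\qquad \max(a,b)>y',\qquad \max(y',c)>z.$$

In any solution, every hyperedge has a vertex below $z$ and a vertex above $z$. So the hypergraph is $2$-colorable.

Conversely, a $2$-coloring gives a solution in $\{1,\dots,7\}$. Give the two color classes the values $2$ and $6$, and put $z=4$, $y=\min(a,b)+1$ and $y'=\max(a,b)-1$.

Let there be $N$ variables and $M$ constraints. Put $\rho=3N+1$ and $h=M(\rho+3)$. We route a red, a blue and a green pair in the cylindrical grid of order $h$, from $s=(1,1)$ to $t=(\rho,2h-1)$.

1. **Variable gadgets.** The $i$-th variable is a red block from $(3i-1,1)$ to $(3i,2h-1)$. Its old side follows row $3i-1$ and then steps down. Its new side steps down and then follows row $3i$. Red reaches its first block by stepping down from $s$. After block $i$ it steps down to row $3i+1$. If $i<N$, it then moves two steps right, around the cylinder, and steps down to the next block.

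2. **Staircases.** For odd $j$, the *staircase* from column $j$ starts at $(1,j)$. It alternates one step down with two steps right, and it stops on reaching row $\rho$, in column $j+2\rho-4$. Staircases that start at least four columns apart are disjoint.

3. **Constraint gadgets.** The $r$-th constraint gets a left, a middle and a right staircase, from columns $j$, $j+4$ and $j+8$, where $j=1+(r-1)(2\rho+6)$. Each blue or green path runs from $(1,j)$ along row $1$, down one of these staircases, and along row $\rho$ to the foot of the right staircase. For $r=M$ this foot is $t$. Otherwise the path moves one step right, up to row $1$, and one step right to the next gadget.

4. **Minimum constraints.** For $\min(\alpha,\beta)<\gamma$, the old blue and old green paths take the middle staircase. The new blue path takes the left one, and the new green path takes the right one. We restrict three horizontal edges:
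   - one edge of the left staircase on the old side of $\alpha$ gets capacity $1$;
   - one edge of the right staircase on the old side of $\beta$ gets capacity $1$;
   - one edge of the middle staircase on the new side of $\gamma$ gets capacity $2$.

5. **Maximum constraints.** For $\max(\alpha,\beta)>\gamma$, exchange "old" and "new" throughout item 4.

6. **Remaining edges.** All other edges have capacity $3$.

*Proof of Theorem 17.* Each pair is a series of blocks and hence acyclic. Blue and green have one block per constraint. The initial and final states are valid. Passing from the grid to $W_h$, with capacity $3$ on the added edges, preserves the blocks and the restricted edges.

Consider a minimum constraint with blue block $B$ and green block $B'$. On its three restricted edges, condition (2) of Lemma 5 says exactly that
$$\tau(\alpha)<\tau(B),\qquad \tau(\beta)<\tau(B'),\qquad \min(\tau(B),\tau(B'))<\tau(\gamma).$$
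For a maximum constraint the inequalities are reversed, and $\min$ becomes $\max$. So in any schedule, the rounds of the red blocks solve all the constraints.

Conversely, take a solution in $\{1,\dots,7\}$, and update a variable of value $a$ in round $2a+1$. For a minimum constraint, update $B$ and $B'$ one round after $\alpha$ and $\beta$, respectively. For a maximum constraint, update them one round before. All required inequalities hold, and all these rounds lie between $2$ and $16$. Lemma 5 gives a schedule with $17$ rounds. ∎

## 6 The Two Dichotomies

The hardness results extend to any larger number of flows. Add pairs whose old and new paths coincide with a path already present, and raise the capacities along that path accordingly.

**Theorem 18.** *Fix $k\ge4$ and a minor-closed class $\mathcal C$ of undirected graphs. Consider instances with $k$ arbitrary pairs on graphs in $\mathcal C$. If $\mathcal C$ contains all ladders, then feasibility is NP-complete. Otherwise a shortest schedule can be found, or infeasibility detected, in linear time.*

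*Proof.* The first case is Theorem 12. If a ladder is missing from $\mathcal C$, then no graph in $\mathcal C$ has it as a minor, and Theorem 11 applies. ∎

For example, the problem is NP-complete on outerplanar and on series-parallel networks, and it takes linear time on cactus networks.

**Theorem 19.** *Fix $k\ge3$ and a class $\mathcal D$ of digraphs closed under topological minors. Consider instances with $k$ acyclic pairs on digraphs in $\mathcal D$. If $\mathcal D$ has bounded directed treewidth, then a shortest schedule can be found, or infeasibility detected, in polynomial time. Otherwise feasibility is NP-complete, even for unit demands.*

*Proof.* The first case is Theorem 8. By the directed grid theorem [12], for every $h$, every digraph of sufficiently large directed treewidth contains a subdivision of $W_h$. So in the second case $\mathcal D$ contains all cylindrical walls, and Theorem 17 applies. ∎

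## 7 Related Work

Foerster, Schmid and Vissicchio [6] survey consistent network updates. Scheduling rule replacements over time goes back to Mahajan and Wattenhofer [15], and Ludwig, Marcinkowski and Schmid [14] studied the number of rounds needed to avoid loops. Henzinger, Paz, Pourdamghani and Schmid [8] examined how extra capacity speeds up updates.

Three papers are closest to ours.

(1) Amiri, Dudycz, Schmid and Wiederrecht [2] introduced the model and the block decomposition. They gave the feasibility algorithm for DAGs and proved hardness for two flows on unrestricted graphs. A clock of size one is their variable gadget. Our reductions depend on long clocks, whose repeated alternations carry information across small cuts.

(2) Amiri, Dudycz, Parham, Schmid and Wiederrecht [1] studied shortest schedules for acyclic pairs, and they raised the questions about sparse and planar networks that we address.

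(3) Ceylan, Chatterjee, Schmid and Svoboda [4] proved hardness for three acyclic pairs. Theorem 17 strengthens this to cylindrical walls. They also gave an algorithm that is fixed-parameter tractable in the number of flows and the treewidth of their union. We take that algorithm to concern acyclic pairs as well: by Theorem 12, no such algorithm exists for arbitrary pairs unless P = NP. We claim no novelty for the idea of dynamic programming over a tree decomposition in Lemma 6.

Several ingredients come from other areas. Lemma 7 is close to the comparison of treewidth and directed treewidth for Eulerian digraphs of bounded degree in [11]. De Oliveira Oliveira [17] also exploited unions of few paths in digraphs of bounded directed treewidth. The structure of graphs without a ladder minor is due to Huynh et al. [9]. Lemma 14 is in the spirit of Maier's reduction from Vertex Cover to shortest common supersequences [16]. The constraints in Section 5.2 adapt Opatrny's reduction for betweenness [18].

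Finally, Wrochna [20] showed that many reconfiguration problems are PSPACE-complete on graphs of bounded bandwidth. There, each part of a configuration may change many times. In flow rerouting each rule changes only once, and the repeated changes have to come from the route that the rules jointly define.

## 8 Conclusion and Future Work

For four or more flows, ladders separate linear time from NP-completeness among minor-closed classes. For three or more acyclic pairs, cylindrical walls separate polynomial time from NP-completeness among classes of digraphs closed under topological minors. Planarity does not make either problem easy.

Our classification does not cover two or three arbitrary pairs. These cases take linear time when a ladder is excluded, and they are NP-complete on planar graphs of bounded pathwidth, but we have not located the boundary in between. Three flows on a ladder is the natural first case. It also remains open which classes of directed topologies are tractable for arbitrary pairs when the number of rounds is unbounded.
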